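\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,booktabs,float}
\usepackage[shortlabels]{enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]

\newcommand{\G}{\mathscr{G}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\tr}{\operatorname{trace}}
\newcommand{\diag}{\operatorname{diag}}
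\newcommand{\rej}{\mathrm{rej}}
\newcommand{\TV}{\mathrm{d}_{\mathrm{TV}}}
\newcommand{\tmix}{\tau_{\mathrm{mix}}}
\newcommand{\MAPLA}{\textsf{MAPLA}}
\newcommand{\MALA}{\textsf{MALA}}
\newcommand{\Dikin}{\textsf{DikinWalk}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\title{\bf Sharp mixing times for the\\ Metropolis-adjusted Preconditioned Langevin Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We study the Metropolis-adjusted Preconditioned Langevin Algorithm of \citet{SWW25}, which samples from a density proportional to $e^{-f}$ on a convex subset of $\R^d$ with the help of a self-concordant metric $\G$. When $\mu\G\preceq\nabla^2f\preceq\lambda\G$ with $\mu\ge1$, we show that it mixes from a warm start in $\widetilde O((\omega d+\lambda\sqrt d)/\mu)$ iterations, and that no choice of step size improves on this in the worst case, up to logarithmic factors. One may take $\omega=d$ for every self-concordant metric, and $\omega=1$ for strongly self-concordant Hessian metrics and for the Lewis-weight metric. The upper bound extends to all targets satisfying an isoperimetric inequality and the same two-sided bound $\lambda$ on the curvature. Compared with the original guarantees, it removes the assumption of a bounded gradient, lowers $d^3$ to $d^2$, and lowers $\lambda d$ to $\lambda\sqrt d$. We also prove that the last improvement is impossible for the Dikin walk. As an application, a target with condition number $\kappa$ truncated to a polytope can be sampled from a warm start in $\widetilde O(d^2+\kappa\sqrt d)$ iterations.
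\end{abstract}

\section{Introduction}\label{sec:intro}

Posteriors with restricted parameters, truncated Gaussians and Dirichlet laws are all examples of a distribution $\Pi$ that lives on a closed convex set $\K\subseteq\R^d$ and has a density
\[
\pi(x)\propto\exp(-f(x)).
\]
Samplers for such distributions often borrow a device from interior-point methods: a position-dependent matrix $\G(x)$, called the \emph{metric}, which shortens steps that point towards a nearby boundary. The Metropolis-adjusted Preconditioned Langevin Algorithm (\MAPLA{}) of \citet{SWW25} combines this device with the gradient of the potential $f$. From a point $x$, it proposes
\begin{equation}\label{eq:proposal}
y\sim\calP_x=\mathcal N\big(x-h\,\G(x)^{-1}\nabla f(x),\ 2h\,\G(x)^{-1}\big)
\end{equation}
and applies a Metropolis--Hastings filter. Without the gradient term this is \Dikin{}, and with $\G=\I$ it is the Metropolis-adjusted Langevin algorithm (\MALA{}).

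Suppose that $0\preceq\nabla^2f\preceq\lambda\G$ and $\|\nabla f\|_{\G^{-1}}\le\beta$ everywhere. \citet{SWW25} prove that \MAPLA{} mixes in about $\rho/h$ iterations, where $\rho$ is an isoperimetric parameter. They can take $1/h$ of order $d^3+d\lambda+\beta^2$ if $\G$ is self-concordant, and of order $d+d\beta+d\lambda+\beta^2$ under a stronger set of conditions that they call self-concordance$_{++}$. These bounds leave three questions open.
\begin{enumerate}[(1),itemsep=0pt]
\item Is the gradient bound $\beta$ needed? They ask this in their conclusion.
\item What is the correct power of $d$ for a metric that is only self-concordant?
\item Does the gradient help? Under self-concordance$_{++}$, \Dikin{} already allows $1/h$ of order $d+d\lambda$ \citep{KV24}, so none of the bounds above improves on it.
\end{enumerate}

We answer all three. We attach to the metric a parameter $\omega\in[1,d]$ that depends only on its first derivative, and show that, up to logarithmic factors,
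\[
1/h\asymp\omega d+\lambda\sqrt d
\]
is sufficient with no assumption on $\|\nabla f\|_{\G^{-1}}$ (Theorem~\ref{thm:main}). For each $\omega$ we then construct a target on which the resulting mixing time is optimal over all step sizes, and on which \Dikin{} must pay $\lambda d$ in place of $\lambda\sqrt d$ (Theorem~\ref{thm:lower}). A separate, shorter argument removes $\beta$ for every self-concordant$_{++}$ metric (Theorem~\ref{thm:plusplus}). Table~\ref{tab:rates} collects the upper bounds.

\begin{table}[H]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lccl}
\toprule
Conditions & \citet{SWW25} & This work & \\
\midrule
$\G$ self-concordant & $d^3+d\lambda+\beta^2$ & $d^2+\lambda\sqrt d$ & Thm.~\ref{thm:main}\\
$\G$ Hessian, strongly self-concordant & $d+d\beta+d\lambda+\beta^2$ $(\dagger)$ & $d+\lambda\sqrt d$ & Thm.~\ref{thm:main}\\
$\G$ self-concordant$_{++}$ & $d+d\beta+d\lambda+\beta^2$ & $d+d\lambda$ & Thm.~\ref{thm:plusplus}\\
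$\G$ self-concordant$_{++}$, $f$ linear & $d^2$ & $d$ & Thm.~\ref{thm:plusplus}\\
\bottomrule
\end{tabular}
\caption{Warm-start mixing times of \MAPLA{}, omitting logarithms and the isoperimetric factor $\rho$. The entry $(\dagger)$ also requires self-concordance$_{++}$. The new bounds in the first two rows are attained.}
\label{tab:rates}
\end{table}

\textbf{Organisation~~} Section~\ref{sec:background} places these results in the literature, and Section~\ref{sec:algo} recalls the algorithm. The guarantees are stated in Section~\ref{sec:guarantees} and proved in Section~\ref{sec:proofs}. Section~\ref{sec:conclusion} lists open questions, and Appendix~\ref{sec:addendum} holds the auxiliary facts about metrics.

\section{Background and related work}\label{sec:background}

Among zeroth-order methods, \Dikin{} was introduced by \citet{KN12} for uniform sampling from polytopes. Its general theory uses the strong self-concordance and symmetry of \citet{LLV20}, and the lower trace and average self-concordance of \citet{KV24}. For linear potentials on polytopes, the mixing time with Lewis-type weights was recently lowered to $\widetilde O(d^{9/4})$ \citep{Kook26} and then to $\widetilde O(d^2)$ \citep{CK26,Lu26}. For a potential with condition number $\kappa$ on a polytope with $m$ constraints, \citet{JC24} obtain $\widetilde O(md+\kappa d)$ and $\widetilde O(d^{5/2}+\kappa d)$. They add a multiple of the identity to the metric, following \citet{MV23}.

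The closest of these works to ours is \citet[Thm.~1]{CK26}. They analyse \Dikin{} for linear potentials by controlling its acceptance probability on a set of large measure, and they need only first derivatives of the metric. Our analysis shares both features. The additional difficulty here is the drift. At the step sizes we use, it can be a polynomial number of standard deviations long, so \MAPLA{} cannot be treated as a perturbation of \Dikin{}.

Among first-order methods on $\R^d$, the step size $1/(\lambda\sqrt d)$ for \MALA{} from a warm start is due to \citet{Chewi21} and \citet{WSC22}; see also \citet{CG23}. From these works we take the plan of combining moments of the stationary rejection probability with $s$-conductance, the use of integration by parts to bound moments, and the cosine-perturbed Gaussian that forms one part of our lower bound. Concentration of $\|\nabla f\|$ was used for \MALA{} by \citet{LST20}. The $\sqrt d$ analyses compare the proposal with an exact Langevin or Hamiltonian flow. When the metric varies, the proposal and the Langevin diffusion have different diffusion matrices, and Girsanov's theorem no longer applies. We compare the proposal directly with its own time reversal.

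For constrained targets, the Metropolis-adjusted mirror Langevin algorithm \citep{SWW24} has the same guarantee $d^3+d\lambda+\beta^2$ as in the first row of Table~\ref{tab:rates}. \citet{CCRZ26} use rejection sampling on path space to improve on \MALA{} in $\R^d$, and they also treat the mirror Langevin diffusion. The latter result assumes a gradient bound and exact simulation of the mirror Brownian motion. Neither is assumed here.

\section{The Metropolis-adjusted Preconditioned Langevin Algorithm}\label{sec:algo}

\textbf{Notation~~} Let $\Omega\neq\emptyset$ be the interior of $\K$. Throughout, $f$ is $C^2$ on $\Omega$, $e^{-f}$ is integrable, and $\G$ is a $C^1$ map from $\Omega$ to the positive definite matrices. We write
\[
\G_x=\G(x),\qquad A_x=\G_x^{-1},\qquad g_x=\nabla f(x),\qquad b_x=A_xg_x,\qquad N(x)=\ip{g_x}{A_xg_x}^{1/2},
\]
and $\|v\|_x=\ip v{\G_xv}^{1/2}$. The geodesic distance of the metric is $d_\G$. \emph{Coordinates normalised at $x$} are linear coordinates in which $\G_x=\I$. In such coordinates $|\cdot|$ is the Euclidean norm and $G_i=\D\G(x)[e_i]$. The letters $c,C$ and the relation $\lesssim$ refer to universal constants unless we say otherwise, and $\widetilde O$ hides logarithmic factors.

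Let $P_h(x,y)$ be the density of the proposal \eqref{eq:proposal}. An iteration of \MAPLA{} from $x$ draws $y\sim\calP_x$ and moves to $y$ with probability
\[
p_{\mathrm{accept}}(y;x)=\mathbf 1\{y\in\Omega\}\cdot\min\left\{1,\frac{\pi(y)P_h(y,x)}{\pi(x)P_h(x,y)}\right\}.
\]
Otherwise it stays at $x$. The resulting kernel $\calT_x$ is reversible with respect to $\Pi$, and its rejection probability is
\[
\rej_h(x)=1-\E_{y\sim\calP_x}[p_{\mathrm{accept}}(y;x)].
\]
As is usual in conductance arguments, our guarantees are for the lazy chain $\mathbf T$, which skips each iteration with probability $1/2$.

\section{Mixing time guarantees for \MAPLA{}}\label{sec:guarantees}

\subsection{Preliminaries}

\subsubsection{Classes of metrics}

\begin{definition}\label{def:sc}
The metric $\G$ is \emph{self-concordant} if for each $x\in\Omega$ the ellipsoid $\{y:\|y-x\|_x<1\}$ lies in $\Omega$ and, in coordinates normalised at $x$, $\|\D\G(x)[v]\|_\op\le2|v|$ for all $v$. It is \emph{strongly self-concordant} if this holds with the Frobenius norm. It is \emph{$\nu$-symmetric} if, for each $x\in\Omega$, the same ellipsoid lies in $\Omega$ and $x\pm v\in\K$ implies $\|v\|_x^2\le\nu$.
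\end{definition}

The next parameter measures the Frobenius norm of the tensor $\D\G(x)$ after any one of its three arguments has been fixed.

\begin{definition}\label{def:omega}
A self-concordant metric has \emph{Frobenius parameter} $\omega\in[1,d]$ if for each $x\in\Omega$, in coordinates normalised at $x$,
\[
\Big\|\sum_iv_iG_i\Big\|_\F^2\le4\omega|v|^2\quad\text{and}\quad\sum_i|G_iv|^2\le4\omega|v|^2\qquad\text{for all }v\in\R^d.
\]
\end{definition}

\begin{proposition}\label{prop:examples}
\begin{enumerate}[(1),itemsep=0pt]
\item Every self-concordant metric has Frobenius parameter $d$.
\item Every strongly self-concordant Hessian metric has Frobenius parameter $1$.
\item Adding a constant positive semidefinite matrix to $\G$ preserves self-concordance and $\omega$.
\item Let $\K$ be defined by $m$ linear inequalities whose normals span $\R^d$. A multiple $\G_{\mathrm{Lewis}}$ of its Lewis-weight metric is self-concordant, has Frobenius parameter $1$, and is $O(d\log^2(2m))$-symmetric.
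\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:examples}. Part (2) covers the log-barrier of a polytope \citep{LLV20}. The following conditions, due to \citet{KV24}, appear only in Theorem~\ref{thm:plusplus}.

\begin{definition}\label{def:plusplus}
A $C^2$ metric is \emph{self-concordant$_{++}$} with parameter $\alpha\ge0$ if it is strongly self-concordant and has the following two properties.
\begin{itemize}[itemsep=0pt]
\item \emph{Lower trace:} $\tr(A_x\D^2\G(x)[v,v])\ge-\alpha\|v\|_x^2$ for all $x,v$.
\item \emph{Average:} for each $\varepsilon>0$ there is $r_\varepsilon>0$ such that for all $x$ and $t\le r_\varepsilon^2/(2d)$, a point $y\sim\mathcal N(x,2tA_x)$ satisfies $\|y-x\|_y^2-\|y-x\|_x^2\le4t\varepsilon$ with probability at least $1-\varepsilon$.
\end{itemize}
\end{definition}

\subsubsection{Function classes}

We make two assumptions on the target.
\begin{enumerate}[label=$\mathsf{A}_{\arabic*}$,itemsep=2pt]
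\item\label{A1} $-\lambda\G_x\preceq\nabla^2f(x)\preceq\lambda\G_x$ for all $x\in\Omega$.
\item\label{A2} Let $\Delta\in(0,1/2]$, and let $\{\calA_1,\calA_2,\calA_3\}$ be a measurable partition of $\Omega$ with $\|y-x\|_x\ge\Delta$ for all $x\in\calA_1$, $y\in\calA_2$. Then $\Pi(\calA_3)\ge\Delta\rho^{-1/2}\,\Pi(\calA_1)\Pi(\calA_2)$.
\end{enumerate}
Known isoperimetric inequalities supply values of $\rho$.

\begin{proposition}\label{prop:iso}
Let $\G$ be self-concordant and $f$ convex. Then \ref{A2} holds
\begin{enumerate}[(1),itemsep=0pt]
\item with $\rho=\nu$, if $\G$ is $\nu$-symmetric;
\item with $\rho=4/\widetilde\mu^2$, where $\widetilde\mu=\mu/(8+4\sqrt\mu)$, if $\nabla^2f\succeq\mu\G$ for some $\mu>0$;
\item with $\rho=\nu+3\sigma/a$, if $\G=\G_0+\sigma\I$ with $\G_0$ $\nu$-symmetric and $\sigma\ge0$, and $\nabla^2f\succeq a\I$ with $a>0$.
\end{enumerate}
\end{proposition}

Part (1) is \citet[Lem.~6.5]{SWW25}. Their Lemma~6.6 gives $\Pi(\calA_3)\ge\widetilde\mu\,d_\G(\calA_1,\calA_2)\Pi(\calA_1)\Pi(\calA_2)$, and $d_\G(\calA_1,\calA_2)\ge\Delta/2$ by Lemma~\ref{lem:local} below. This is part (2), which gives $\rho\lesssim1/\mu$ for $\mu\ge1$. For part (3), \citet[Lem.~3]{JC24} prove that $\Pi(\calA_3)\ge d'(\calA_1,\calA_2)\Pi(\calA_1)\Pi(\calA_2)$, where $d'(x,y)$ is the larger of the cross-ratio distance and $\sqrt a\log2\,\|x-y\|_2$. The cross-ratio distance is at least $\|y-x\|_{\G_0(x)}/\sqrt\nu$ \citep[Lem.~2.3]{LLV20}, so $\|y-x\|_x^2\le(\nu+3\sigma/a)\,d'(x,y)^2$.

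\subsubsection{Conductance and mixing time}

Call $\Pi_0$ \emph{$M$-warm} if $\E_{\Pi_0}[\rmd\Pi_0/\rmd\Pi]\le M$. This holds in particular when $\rmd\Pi_0/\rmd\Pi\le M$, so it includes both notions of warmness in \citet{SWW25}. We write $\tmix(\delta;M)$ for the least $k$ such that $\TV(\Pi_0\mathbf T^k,\Pi)\le\delta$ for every $M$-warm $\Pi_0$.

For $s\in(0,1/2)$, the $s$-conductance of $\mathbf T$ is
\[
\Phi_s=\inf_{s<\Pi(\calA)\le1/2}\frac{\int_\calA\mathbf T(x,\calA^c)\,\Pi(\rmd x)}{\Pi(\calA)-s}.
\]
By \citet[Cor.~1.5]{LS93}, if $\rmd\Pi_0/\rmd\Pi\le M'$ then
\begin{equation}\label{eq:LS}
\TV(\Pi_0\mathbf T^k,\Pi)\le M's+M'(1-\Phi_s^2/2)^k.
\end{equation}

\subsection{Main results}

Fix $\delta\in(0,1/2)$ and $M\ge1$, and define the logarithmic factor
\[
\ell=\log\frac{Md\,(1+(1+\lambda)\rho)}{\delta}.
\]

\paragraph{General self-concordant metrics} Our main theorem applies to every self-concordant metric, since $\omega=d$ is always allowed.

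\begin{theorem}\label{thm:main}
Let $\G$ be self-concordant with Frobenius parameter $\omega$, and assume \ref{A1} and \ref{A2}. There are universal constants $c_1,c_2>0$ such that, for every step size
\[
0<h\le c_1\cdot\min\left\{\frac1{\ell(\omega+\ell)(d+\ell)},\ \frac1{\lambda\sqrt{\ell(d+\ell)}}\right\},
\]
\MAPLA{} satisfies
\begin{equation}\label{eq:mixing}
\tmix(\delta;M)\le c_2\cdot\max\left\{1,\frac\rho h\right\}\cdot\log\frac M\delta.
\end{equation}
The largest such step size gives $\tmix(\delta;M)=\widetilde O\big(1+\rho\,(\omega d+\lambda\sqrt d)\big)$.
\end{theorem}

\begin{corollary}\label{cor:polytope}
Let $\K$ be as in Proposition~\ref{prop:examples}(4), let $a\I\preceq\nabla^2f\preceq L\I$ on $\Omega$ with $a>0$, and put $\kappa=L/a$. With $\G=\G_{\mathrm{Lewis}}+(L/\sqrt d)\,\I$ and the largest step size in Theorem~\ref{thm:main}, \MAPLA{} satisfies $\tmix(\delta;M)=\widetilde O(d^2+\kappa\sqrt d)$.
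\end{corollary}

\paragraph{Self-concordant$_{++}$ metrics} For a metric that is not a Hessian, strong self-concordance gives only the first inequality of Definition~\ref{def:omega} with $\omega=1$. The gradient bound can still be removed under Definition~\ref{def:plusplus}.

\begin{theorem}\label{thm:plusplus}
Let $\G$ be self-concordant$_{++}$ with parameter $\alpha$, assume \ref{A1} and \ref{A2}, and put $\ell_\alpha=\ell+\log(1+\alpha)$. Then \eqref{eq:mixing} holds whenever
\[
0<h\le\frac{c_3}{d\,(1+\alpha+\lambda)\,\ell_\alpha^2},
\]
where $c_3>0$ depends only on the radius $r_{1/1000}$ in Definition~\ref{def:plusplus}.
\end{theorem}

\paragraph{A matching lower bound} When $\mu\G\preceq\nabla^2f\preceq\lambda\G$ and $\mu\ge1$, Theorem~\ref{thm:main} gives $\widetilde O((\omega d+\lambda\sqrt d)/\mu)$. Both terms are necessary.

\begin{theorem}\label{thm:lower}
Let $d$ exceed a universal constant, and let $\omega\in[1,d]$, $\mu\ge1$ and $4\mu\le\lambda\le d^{10}\mu$. There exist a closed convex set $\K\subsetneq\R^d$, a self-concordant Hessian metric $\G$ with Frobenius parameter $\omega$, and a potential with $\mu\G\preceq\nabla^2f\preceq\lambda\G$, such that for every $h>0$,
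\[
\tmix(1/4;7)\ge\frac{c\,(\omega d+\lambda\sqrt d)}{\mu\log^2d}.
\]
For \Dikin{} with the same target and metric, and any step size, the corresponding mixing time is at least $c\,\lambda d/(\mu\log^2d)$.
\end{theorem}

\subsubsection{A discussion of the results}

The hypotheses of \citet[Thm.~4.1]{SWW25} imply those of Theorem~\ref{thm:main} with $\omega=d$. For $\ell\le d$ we may then take $1/h\asymp\ell d^2+\lambda\sqrt{\ell d}$, which never exceeds their $d^3+d\lambda$, even when $M$ is exponentially large. The hypotheses of their Theorems~4.2 and~4.3 imply those of Theorem~\ref{thm:plusplus}, with $\alpha=\lambda=0$ in the linear case. Our step sizes depend on $\log(M/\delta)$, whereas the one in their Theorem~4.2 does not, so that theorem can remain preferable when $\beta$ is small and the start is very cold.

As an illustration, consider the density $\prod_{i=1}^{d+1}x_i^{a_i}$ on the simplex, with $a\le a_i\le3a$ and $a\ge1$, and take the log-barrier metric. Here $\omega=1$, $\mu=a$ and $\lambda=3a$, so the mixing time is $\widetilde O(d/a+\sqrt d)$. For constant $a$, the experiments of \citet{SWW25} suggest that $h\asymp1/d$ works, while their theorem requires $h\lesssim d^{-3/2}$. Theorem~\ref{thm:main} confirms the experimental scaling up to logarithms.

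For linear potentials and $\omega=1$, our rate $\widetilde O(\nu d)$ equals that of \citet{CK26} for \Dikin{}. Their hypotheses on the metric agree with ours for Hessian metrics. For other metrics they need only a trace of the second inequality in Definition~\ref{def:omega}. The advantage of \MAPLA{} appears when $\lambda\gg\omega$. Once $\lambda\ge\omega\sqrt d$, it is faster than \Dikin{} on the target of Theorem~\ref{thm:lower} by a factor $\sqrt d$, up to logarithms.

The main idea of the proof is as follows. Rejections measure the difference between $\pi(x)P_t(x,y)$ and its transpose $\pi(y)P_t(y,x)$. As the step size $t$ grows from $0$ to $h$, each of these densities is transported by a velocity field on $\Omega\times\Omega$. The obvious fields have size about $\sqrt{d/t}$ and are far apart, since one moves only $y$ and the other only $x$. We add an explicit divergence-free flux to the first, after which the singular parts cancel. What remains involves only $\D\G$ and $\nabla^2f$, and can be bounded by integration by parts.

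\section{Proofs}\label{sec:proofs}

\subsection{A pathway to the upper bounds}

Both upper bounds come from showing that the set
\[
\calS_h=\{x\in\Omega:\ \rej_h(x)\le1/8,\ \ hN(x)\le1\}
\]
has nearly full measure. This set need not be convex. In the following four lemmas, $\G$ is self-concordant with Frobenius parameter $\omega$, and \ref{A1} holds.

\begin{lemma}\label{lem:conductance}
Assume \ref{A2} and $h\le1/(d+\lambda)$. There is a universal $c_0>0$ such that \eqref{eq:mixing} holds if
\begin{equation}\label{eq:badset}
\Pi(\calS_h^c)\le c_0\,\frac{\delta^2}M\,\min\{1,\sqrt{h/\rho}\}.
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:gradient}
For every even $p\ge2$, $\|N\|_{L^p(\Pi)}\le2\sqrt{\omega d}+2p+\sqrt{\lambda(d+p)}$.
\end{lemma}

\begin{lemma}\label{lem:rejection}
For every even $p\ge2$ and every $h>0$,
\[
\|\rej_h\|_{L^p(\Pi)}\lesssim\sqrt{p(d+p)}\,\big(\sqrt{h(\omega+p)}+\lambda h\big).
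\]
\end{lemma}

\begin{lemma}\label{lem:plusplus}
Let $\G$ be self-concordant$_{++}$. There is $c'\in(0,1]$, depending only on $r_{1/1000}$, such that for $h\le t_0:=c'/(d(1+\alpha+\lambda))$,
\[
\Pi(\calS_h^c)\le20\exp\big(-\sqrt{t_0/h}/100\big).
\]
\end{lemma}

\subsection{Complete proofs of the upper bounds}

We use twice that, whenever $0<h\le h_0$,
\begin{equation}\label{eq:elementary}
\sqrt{h/h_0}\le\min\{1,\sqrt{h/\rho}\}\,\sqrt{1+\rho/h_0}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $p$ be an even integer in $[C_0\ell,2C_0\ell]$, where $C_0$ is a large constant, and put
\[
h_0=\min\left\{\frac1{p(\omega+p)(d+p)},\ \frac1{\lambda\sqrt{p(d+p)}}\right\}.
\]
For $h\le h_0$, Lemmas~\ref{lem:gradient} and~\ref{lem:rejection} bound the $L^p(\Pi)$ norms of $hN$ and $\rej_h$ by $C\sqrt{h/h_0}$. Markov's inequality gives $\Pi(\calS_h^c)\le(C_1\sqrt{h/h_0})^p$ with a universal $C_1\ge1$ that does not depend on $C_0$.

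Suppose that $h\le h_0/(eC_1)^2$, which implies $h\le1/(d+\lambda)$. By \eqref{eq:elementary} and $1/h_0\lesssim p^3d^2(1+\lambda)$,
\[
\Pi(\calS_h^c)\lesssim e^{-p}\sqrt{h/h_0}\lesssim e^{-p/2}\,d\sqrt{1+(1+\lambda)\rho}\,\min\{1,\sqrt{h/\rho}\}.
\]
For a large enough universal $C_0$, this implies \eqref{eq:badset}. Finally, choose $c_1$ so that the step sizes in the theorem satisfy $h\le h_0/(eC_1)^2$, and apply Lemma~\ref{lem:conductance}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:polytope}]
Proposition~\ref{prop:examples} gives $\omega=1$, and \ref{A1} holds with $\lambda=\sqrt d$. Proposition~\ref{prop:iso}(3) gives $\rho=O(d\log^2(2m)+\kappa/\sqrt d)$. Hence $\rho(\omega d+\lambda\sqrt d)=\widetilde O(d^2+\kappa\sqrt d)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:plusplus}]
Put $z=\sqrt{t_0/h}/100$. Lemma~\ref{lem:plusplus}, the inequality $e^{-z}\le e^{-z/2}/z$ and \eqref{eq:elementary} give
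\[
\Pi(\calS_h^c)\lesssim e^{-z/2}\sqrt{1+\rho/t_0}\,\min\{1,\sqrt{h/\rho}\}.
\]
Taking $c_3$ small makes $z$ at least any prescribed multiple of $\ell_\alpha$. Then \eqref{eq:badset} holds and Lemma~\ref{lem:conductance} applies.
\end{proof}

\subsection{Proving the key lemmas}

In this subsection $|\cdot|$ means the local norm at $x$ for vectors such as $b_x$, and the dual norm for gradients such as $g_x$. All scalar expressions below are invariant under linear changes of coordinates. We may therefore differentiate first, and then bound the result at a given point in coordinates normalised at $x$.

In such coordinates, call a family of matrices $(M_i)_{i\le d}$ \emph{tame} if, for all $v$,
\[
\Big\|\sum_iv_iM_i\Big\|_\op\lesssim|v|\qquad\text{and}\qquad\sum_i|M_iv|^2\lesssim\omega|v|^2.
\]
The sum of two tame families is tame. So is the product of a tame family, on either side, with a matrix of bounded operator norm. The next lemma is proved in Appendix~\ref{app:local}.

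\begin{lemma}\label{lem:local}
Fix $x,y\in\Omega$, use coordinates normalised at $x$, and let $r=|y-x|$.
\begin{enumerate}[(1),itemsep=0pt]
\item If $r\le1/2$, then $\I/4\preceq\G_y\preceq4\I$, the family $(\D\G(y)[e_i])_i$ is tame, and
\[
\|\G_y-\I\|_\op\lesssim r,\quad\|\G_y-\I\|_\F\lesssim\sqrt\omega\,r,\quad\|\nabla^2f(y)\|_\op\le4\lambda,\quad|g_y-g_x|\le4\lambda r.
\]
\item The vector $\nabla\cdot A$, with entries $\sum_i\partial_iA_{ij}$, satisfies $|\nabla\cdot A(x)|\le2\sqrt{\omega d}$.
\item We have $d_\G(x,y)\ge\frac12\min\{r,\frac12\}$, and $d_\G(x,y)\le2r$ if $r\le1/2$. Closed $d_\G$-balls are compact.
\end{enumerate}
\end{lemma}

Fix $x_0\in\Omega$ and let $\eta_k(x)=\min\{1,(k-d_\G(x_0,x))_+\}$. These cutoffs are Lipschitz with compact support in $\Omega$, increase to $1$, and satisfy $|\nabla\eta_k|\le1$ almost everywhere. We also record the identity
\begin{equation}\label{eq:bdiff}
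b_y-b_x=A_y(g_y-g_x)-A_y(\G_y-\G_x)b_x.
\end{equation}

\subsubsection{Proof of Lemma~\ref{lem:conductance}}

Let $\Delta=c\sqrt h$, and let $x,y\in\calS_h$ satisfy $|y-x|\le\Delta$. In coordinates normalised at $x$, the eigenvalues $\varsigma_i$ of $A_y$ satisfy $|\varsigma_i-1|\lesssim\Delta$. By \eqref{eq:bdiff}, $h|b_y-b_x|\lesssim h(\lambda+N(x))\Delta\lesssim\Delta$. Therefore
\[
\mathrm{KL}(\calP_y\,\|\,\calP_x)=\frac12\sum_i(\varsigma_i-1-\log\varsigma_i)+\frac{|y-x-h(b_y-b_x)|^2}{4h}\lesssim d\Delta^2+\frac{\Delta^2}h\lesssim c^2.
\]
For small $c$, Pinsker's inequality gives $\TV(\calP_x,\calP_y)\le1/4$. Since $\TV(\calT_x,\calP_x)\le\rej_h(x)$, and likewise at $y$, we obtain $\TV(\calT_x,\calT_y)\le1/2$.

Now let $\Pi(\calA)\le1/2$, and put $Q=\int_\calA\calT_x(\calA^c)\,\Pi(\rmd x)$ and $\epsilon=\Pi(\calS_h^c)$. Define
\[
\calA_1=\{x\in\calA\cap\calS_h:\calT_x(\calA^c)<1/4\},\qquad\calA_2=\{y\in\calA^c\cap\calS_h:\calT_y(\calA)<1/4\}.
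\]
For $x\in\calA_1$ and $y\in\calA_2$ we have $\TV(\calT_x,\calT_y)>1/2$, and hence $\|y-x\|_x>\Delta$. By Markov's inequality and reversibility, $\calA\setminus\calA_1$ and $\calA^c\setminus\calA_2$ each have measure at most $4Q+\epsilon$. If $4Q+\epsilon\le\Pi(\calA)/2$, then $\Pi(\calA_1)\ge\Pi(\calA)/2$ and $\Pi(\calA_2)\ge1/4$, so \ref{A2} gives $2(4Q+\epsilon)\ge\Delta\Pi(\calA)/(8\sqrt\rho)$. In either case,
\[
4Q+\epsilon\ge\phi\,\Pi(\calA),\qquad\phi=\min\{1/2,\ \Delta/(16\sqrt\rho)\}.
\]
Take $s=\delta^2/(16M)$. For small $c_0$, \eqref{eq:badset} gives $\epsilon\le\phi s$, and so the lazy chain has $\Phi_s\ge\phi/8$.

If $\Pi_0$ is $M$-warm, then $\Pi_0(\rmd\Pi_0/\rmd\Pi>2M/\delta)\le\delta/2$. Conditioning on the complementary event changes $\Pi_0$ by at most $\delta/2$ in total variation, and leaves a density at most $M'=4M/\delta$. As $M's=\delta/4$, the right side of \eqref{eq:LS} is at most $\delta/2$ once $k\ge128\phi^{-2}\log(16M/\delta^2)$. This proves \eqref{eq:mixing}.\qed

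\subsubsection{Proof of Lemma~\ref{lem:gradient}}

Since $N^2=\ip gb$, integration by parts gives $\E_\Pi[\eta_k^pN^p]=\E_\Pi[\nabla\cdot(\eta_k^pN^{p-2}b)]$. The derivatives that occur satisfy $\D\eta_k[b]\le N$ and
\begin{align*}
\nabla\cdot b&=\ip{\nabla\cdot A}g+\tr(A\nabla^2f)\le2\sqrt{\omega d}\,N+\lambda d,\\
\D(N^2)[b]&=2\ip b{\nabla^2f\,b}-\ip b{\D\G[b]\,b}\le2\lambda N^2+2N^3.
\end{align*}
By H\"older's inequality, the finite number $a=\|\eta_kN\|_{L^p(\Pi)}$ obeys
\[
a^p\le(2\sqrt{\omega d}+2p)\,a^{p-1}+\lambda(d+p)\,a^{p-2}.
\]
Solve this quadratic inequality and let $k\to\infty$.\qed

\subsubsection{Proof of Lemma~\ref{lem:rejection}}

Put $n=d+p$. We may assume that $h(\omega+p)n\le1$ and $h\lambda\le1$, since otherwise the claim follows from $\rej_h\le1$. For $t\in(0,h]$, let
\[
J(x,y)=\pi(x)P_t(x,y),\qquad J^*(x,y)=J(y,x).
\]
Both are positive and $C^1$ in $(t,x,y)$ for $x,y\in\Omega$. Unless another measure is named, $\E$ and $\|\cdot\|_p$ refer to $J$. Thus $x\sim\Pi$ and $y=x+u$, where $u=\sqrt{2t}\,A_x^{1/2}\gamma-tb_x$ and $\gamma$ is an independent standard Gaussian vector. Define
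\[
r=|u|,\qquad R=\|\gamma\|_2+\sqrt t\,N(x),\qquad W_t=\sqrt{(\omega+p)n}+\lambda\sqrt{tn}.
\]
Lemma~\ref{lem:gradient} with exponent $2p$ gives $\sqrt t\,\|N\|_{2p}\lesssim\sqrt n$. Consequently
\begin{equation}\label{eq:basic}
r\le\sqrt{2t}\,R,\qquad\|R\|_{2p}\lesssim\sqrt n,\qquad\sqrt{\omega d}+p+\sqrt n+\lambda\|r\|_p\lesssim W_t.
\end{equation}

On $\Omega\times\Omega$, let $E=\G_y-\G_x$ and
\begin{equation}\label{eq:Y}
Y=\log\frac J{J^*}=\frac12\log\frac{\det\G_x}{\det\G_y}+\frac{\ip u{Eu}}{4t}+\Big[f(y)-f(x)-\frac{\ip{g_x+g_y}u}2\Big]+\frac t4\big(N(y)^2-N(x)^2\big).
\end{equation}
We localise with the symmetric function $\zeta=(1-16\,d_\G(x,y)^2)_+$, extended by $0$ when $y\notin\Omega$. By Lemma~\ref{lem:local}(3), $1-\zeta\le64r^2$ everywhere. On the support of $\zeta$ we have $r\le1/2$, the local norms at $x$ and $y$ agree up to a factor $2$, and $|\nabla\zeta|\lesssim r$ almost everywhere. The function $\psi=\zeta(x,y)\eta_k(x)$ is Lipschitz with compact support in $\Omega\times\Omega$.

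\paragraph{Step 1: translating both points changes the proposal density slowly.}
Let $S=(\nabla_x+\nabla_y)\log P_t(x,y)$. Up to a function of $t$,
\[
\log P_t=\tfrac12\log\det\G_x-\tfrac1{4t}\ip u{\G_xu}-\tfrac12\ip{g_x}u-\tfrac t4\ip{g_x}{A_xg_x}.
\]
In particular,
\begin{equation}\label{eq:scores}
\nabla_y\log J=-\frac{\G_xu}{2t}-\frac{g_x}2,\qquad\nabla_x\log J=\frac{\G_xu}{2t}-\frac{g_x}2+S.
\end{equation}
To compute $S$, differentiate $\log P_t$ in $x$ with $u$ fixed, pass to coordinates normalised at $x$, and substitute $u=\sqrt{2t}\,\gamma-tg_x$. The terms $t\ip{g_x}{G_ig_x}$ and $t\nabla^2f(x)g_x$ cancel, leaving
\[
S_i=-\tfrac12\big(\ip\gamma{G_i\gamma}-\tr G_i\big)+\sqrt{t/2}\;\ip{G_ig_x-\nabla^2f(x)e_i}\gamma.
\]
By Definition~\ref{def:omega} and \ref{A1}, $\E_\gamma|S|^2\lesssim\omega d+t\omega N(x)^2+t\lambda^2d$. By self-concordance, the Jacobian of $S$ in $\gamma$ has operator norm $\lesssim R+\lambda\sqrt t$. The Maurey--Pisier inequality \citep{Pisier86} states that $\|F-\E F\|_p\lesssim\sqrt p\,\|\nabla F\|_p$ for a locally Lipschitz function $F$ of a standard Gaussian vector. Apply it to $F=|S|$ for fixed $x$, and then take the $L^p$ norm in $x$. This gives
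\begin{equation}\label{eq:S}
\|S\|_p\lesssim\sqrt{\omega d}+(\sqrt\omega+\sqrt p)\|R\|_p+\lambda\sqrt{tn}\lesssim W_t.
\end{equation}

\paragraph{Step 2: increments of the metric.}
We claim that
\begin{equation}\label{eq:E}
\|\zeta\,Eu/t\|_p+\|\zeta\,Eb_x\|_p\lesssim W_t.
\end{equation}
The operator norm bound on $E$ is too weak for this, so we integrate by parts. Consider the two choices
\[
(\partial,\xi,S')=\Big(\nabla_y,\ \frac{\G_xu}{2t}+\frac{g_x}2,\ 0\Big)\qquad\text{and}\qquad(\partial,\xi,S')=(\nabla_x+\nabla_y,\ g_x,\ S).
\]
In both cases $\partial\log J=-\xi+S'$, by \eqref{eq:scores}. In coordinates normalised at $x$, both satisfy $|\xi|\le R/\sqrt t$ and $\|\partial\xi\|_\op\le1/t$, where the second choice uses $\lambda\le1/t$. Put
\[
Z=EA_x\xi,\qquad X=A_xEA_xZ,\qquad\text{so that}\qquad\ip\xi X=\ip Z{A_xZ}=|Z|^2.
\]
The two values of $Z$ are $Eu/(2t)+Eb_x/2$ and $Eb_x$, so it suffices to show that $\|\zeta Z\|_p\lesssim W_t$. Integrating $\partial\cdot(\psi^p|Z|^{p-2}XJ)$ over $\Omega\times\Omega$ yields
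\begin{equation}\label{eq:stein}
\E[\psi^p|Z|^p]=\E\big[\partial\cdot(\psi^p|Z|^{p-2}X)\big]+\E\big[\psi^p|Z|^{p-2}\ip{S'}X\big].
\end{equation}

We bound the integrands on the support of $\zeta$, in coordinates normalised at $x$. By Lemma~\ref{lem:local}(1), $\|E\|_\op\lesssim r$, $\|E\|_\F\lesssim\sqrt\omega\,r$, and the families $(\partial_iE)$ and $(\partial_iA_x)$ are tame. By the product rule, $(\partial_i(EA_x))$ and $(\partial_i(A_xEA_x))$ are tame too. From $\partial_iZ=\partial_i(EA_x)\xi+E\,\partial_i\xi$ and $r/t\lesssim R/\sqrt t$, we get
\[
\|\partial Z\|_\op\lesssim R/\sqrt t,\qquad\|\partial Z\|_\F\lesssim\sqrt\omega\,R/\sqrt t.
\]
Also $|X|\lesssim r|Z|$ and $rR/\sqrt t\lesssim R^2$. Hence $|\ip{\partial\psi}X|\lesssim|Z|$, and by Cauchy--Schwarz,
\begin{align*}
|\partial\cdot X|&\le\sum_i|\partial_i(A_xEA_x)Z|+\|E\|_\F\|\partial Z\|_\F\lesssim\sqrt{\omega d}\,|Z|+\omega R^2,\\
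\big|\ip{\partial|Z|^2}X\big|&\lesssim|Z|\,\|\partial Z\|_\op|X|+|X||Z|^2\lesssim R^2|Z|^2+|Z|^3.
\end{align*}
Let $a=\|\psi Z\|_p$, which is finite. Substituting these bounds in \eqref{eq:stein}, and using H\"older's inequality with \eqref{eq:basic} and \eqref{eq:S}, we obtain
\begin{align*}
a^p&\lesssim\E\big[(\sqrt{\omega d}+p+|S|)(\psi|Z|)^{p-1}\big]+(\omega+p)\,\E\big[R^2(\psi|Z|)^{p-2}\big]\\
&\lesssim W_ta^{p-1}+W_t^2a^{p-2}.
\end{align*}
Thus $a\lesssim W_t$, and letting $k\to\infty$ proves \eqref{eq:E}.

\paragraph{Step 3: $J$ and $J^*$ are transported by nearby velocity fields.}
From here on $\nabla=(\nabla_x,\nabla_y)$. Differentiating $(x,y)$ in $t$ with $(x,\gamma)$ fixed shows that $\partial_tJ+\nabla\cdot(Jv^0)=0$. Exchanging $x$ and $y$ gives $\partial_tJ^*+\nabla\cdot(J^*v^*)=0$. Here
\[
v^0=\Big(0,\ \frac u{2t}-\frac{b_x}2\Big),\qquad v^*=\Big(-\frac u{2t}-\frac{b_y}2,\ 0\Big).
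\]
The continuous vector field $\big(\nabla_y\cdot(A_xJ),\,-\nabla_x\cdot(A_xJ)\big)$ has zero divergence in the sense of distributions, because mixed partial derivatives commute. Add it to $Jv^0$ and call the sum $Jv$. By \eqref{eq:scores},
\[
v=v^0+\big(A_x\nabla_y\log J,\ -A_x\nabla_x\log J-\nabla\cdot A(x)\big)=\Big(-\frac u{2t}-\frac{b_x}2,\ -A_xS-\nabla\cdot A(x)\Big).
\]
By mollification, every Lipschitz $\varphi$ with compact support in $\Omega\times\Omega$ therefore satisfies
\begin{equation}\label{eq:weak}
\int\varphi\,\partial_tJ=\int\ip{\nabla\varphi}v\,J,\qquad\int\varphi\,\partial_tJ^*=\int\ip{\nabla\varphi}{v^*}\,J^*.
\end{equation}

The singular term $u/(2t)$ cancels in $v-v^*$. Since $\nabla_x\log J^*=\G_yu/(2t)-g_y/2$, we have
\[
v-v^*=\Big(\frac{b_y-b_x}2,\ -A_xS-\nabla\cdot A(x)\Big),\qquad\nabla_xY=-\frac{Eu}{2t}+\frac{g_y-g_x}2+S.
\]
Combining \eqref{eq:bdiff}, \eqref{eq:basic}, \eqref{eq:S}, \eqref{eq:E} and Lemma~\ref{lem:local} gives
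\begin{equation}\label{eq:small}
\|\zeta(v-v^*)\|_{L^p(J)}+\|\zeta\nabla_xY\|_{L^p(J)}+\|\zeta\nabla_yY\|_{L^p(J^*)}\lesssim W_t,
\end{equation}
where the third bound follows from the second because $Y(y,x)=-Y(x,y)$.

We also need the velocities in the direction of $\nabla\zeta$. On the support of $\zeta$ we have $r|v^0|\lesssim R^2$ and $r|v|\lesssim R^2+|S|+\sqrt{\omega d}$. As $v^*$ is obtained from $v^0$ by exchanging $x$ and $y$,
\begin{equation}\label{eq:cutoff}
\|\ip{\nabla\zeta}v\|_{L^p(J)}+\|\ip{\nabla\zeta}{v^*}\|_{L^p(J^*)}\lesssim n+W_t\lesssim W_t^2.
\end{equation}

\paragraph{Step 4: growth of the asymmetry.}
We now differentiate a divergence along the two flows, a familiar method for unadjusted Langevin algorithms \citep{VW19}. The divergence is chosen so that its derivative carries a weight dominated by both $J$ and $J^*$, as \eqref{eq:small} requires. Let
\[
\theta=\frac{J-J^*}{J+J^*}=\tanh\frac Y2,\qquad\Theta(t)=\int\zeta^p\theta^p\,(J+J^*)=2\,\E[(\zeta\theta)^p]\le2,
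\]
and define $\Theta_k(t)$ by the same integral with $\psi$ in place of $\zeta$. The partial derivatives of $(J+J^*)\theta^p$ with respect to $J$ and $J^*$ are
\[
\Psi_1=\theta^p+p\theta^{p-1}(1-\theta),\qquad\Psi_2=\theta^p-p\theta^{p-1}(1+\theta).
\]
They satisfy $|\Psi_1|,|\Psi_2|\lesssim p|\theta|^{p-1}$ and
\[
J\nabla\Psi_1=-J^*\nabla\Psi_2=\tfrac12p(p-1)\,\theta^{p-2}(1-\theta^2)\,H\,\nabla Y,\qquad H=\frac{2JJ^*}{J+J^*}\le2\min\{J,J^*\}.
\]
Applying \eqref{eq:weak} with $\varphi=\psi^p\Psi_1$ and $\varphi=\psi^p\Psi_2$ respectively, we find
\begin{align*}
\Theta_k'(t)={}&\tfrac12p(p-1)\int\psi^p\theta^{p-2}(1-\theta^2)\,\ip{\nabla Y}{v-v^*}\,H\\
&+p\int\psi^{p-1}\big(\Psi_1\ip{\nabla\psi}vJ+\Psi_2\ip{\nabla\psi}{v^*}J^*\big).
\end{align*}
By H\"older's inequality and \eqref{eq:small}, the first term is $\lesssim p^2W_t^2\Theta^{1-2/p}$. In the second, write $\nabla\psi=\eta_k\nabla\zeta+\zeta\nabla\eta_k$. By \eqref{eq:cutoff}, the part containing $\nabla\zeta$ is $\lesssim p^2W_t^2\Theta^{1-1/p}\lesssim p^2W_t^2\Theta^{1-2/p}$. The part containing $\nabla\eta_k$ is at most
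\[
Cp^2\int\mathbf 1\{d_\G(x_0,x)\ge k-1\}\,\zeta\,\big(|v|J+|v^*|J^*\big).
\]
This is $\lesssim p^2(\sqrt{n/t}+W_t)$, and it tends to $0$ as $k\to\infty$ by dominated convergence. Integrating over $[t_1,t]$ with $t_1>0$ and letting $k\to\infty$ therefore gives
\begin{equation}\label{eq:integral}
\Theta(t)\le\Theta(t_1)+Cp^2W_h^2\int_{t_1}^t\Theta(s)^{1-2/p}\,\rmd s.
\end{equation}

For fixed $(x,\gamma)$, every term of \eqref{eq:Y} tends to $0$ as $t\to0$. Hence $\Theta(t_1)\to0$ as $t_1\to0$, by bounded convergence. For $\epsilon>0$, the function $U(t)=\epsilon+Cp^2W_h^2\int_0^t\Theta^{1-2/p}$ thus dominates $\Theta$ by \eqref{eq:integral}, and so $(U^{2/p})'\le2CpW_h^2$ almost everywhere. Integrating and letting $\epsilon\to0$, we conclude that
\begin{equation}\label{eq:Theta}
\Theta(h)^{1/p}\lesssim\sqrt{ph}\,W_h.
\end{equation}

\paragraph{Step 5: the rejection probability.}
Take $t=h$. For $y\in\Omega$ we have $1-p_{\mathrm{accept}}(y;x)=(1-J^*/J)_+\le2|\theta|$. Hence, for every $y\in\R^d$,
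\[
1-p_{\mathrm{accept}}(y;x)\le2\zeta|\theta|+(1-\zeta)\le2\zeta|\theta|+64r^2.
\]
By Jensen's inequality, \eqref{eq:basic} and \eqref{eq:Theta}, $\|\rej_h\|_{L^p(\Pi)}\lesssim\sqrt{ph}\,W_h+hn$. Since $hn\le1$, the last term is at most $\sqrt{hn}\le\sqrt h\,W_h$. This proves the lemma.\qed

\subsubsection{Proof of Lemma~\ref{lem:plusplus}}

Let $K_t(x,y)$ be the density of $\mathcal N(x,2tA_x)$, and write $u=y-x$ and $r=|u|$. We begin with the acceptance estimate of \citet{KV24}. If $r\le1/2$, strong and lower trace self-concordance show that the second derivative of $s\mapsto\log\det\G(x+su)$ is at least $-4(\alpha+4)r^2$ on $[0,1]$. Hence
\[
\log\frac{K_t(y,x)}{K_t(x,y)}\ge\frac12\ip{\nabla\log\det\G(x)}u-(\alpha+4)r^2-\frac{\|u\|_y^2-\|u\|_x^2}{4t}.
\]
Under $K_t(x,\cdot)$ we have $\E r^2=2td$. The inner product is centred with variance at most $8td$, since strong self-concordance gives $|\nabla\log\det\G|\le2\sqrt d$. Use Markov's and Chebyshev's inequalities, and average self-concordance with $\varepsilon=10^{-3}$. For small $c'$, all $x$ and all $t\le t_0$, the event
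\begin{equation}\label{eq:event}
(1+\lambda)r^2\le10^{-3},\qquad\log\frac{K_t(y,x)}{K_t(x,y)}\ge-10^{-2}
\end{equation}
then has probability at least $0.99$.

Next we bound the tail of $N$. Take $t=t_0$, and suppose that $\sqrt{2t_0}\,N(x)\ge z>0$. Then $\ip{g_x}u\le-z$ with probability at least $0.15$. If \eqref{eq:event} also holds, then $f(y)\le f(x)-z+2\lambda r^2$, and so $\pi(x)K_{t_0}(x,y)\le e^{1-z}\pi(y)K_{t_0}(y,x)$. Integrating over all such pairs $(x,y)$ gives
\begin{equation}\label{eq:tail}
\Pi(\sqrt{2t_0}\,N\ge z)\le e^{1-z}/0.14\le20e^{-z}.
\end{equation}

By \eqref{eq:tail}, it remains to show that $hN(x)^2\le10^{-4}$ implies $x\in\calS_h$. For such $x$ we have $hN(x)\le1$, and $\calP_x$ is within $0.01$ of $K_h(x,\cdot)$ in total variation by Pinsker's inequality. Thus \eqref{eq:event} with $t=h$ has $\calP_x$-probability at least $0.98$. On this event, the first two terms of \eqref{eq:Y} sum to at most $10^{-2}$. The bracket is a trapezoidal-rule error, and is at most $\lambda r^2\le10^{-3}$. The last term is at most $h(N(x)+4\lambda r)^2\le10^{-2}$ for small $c'$. Hence $Y\le0.03$ on the event, and $\rej_h(x)\le0.05$.\qed

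\subsection{Proof of Theorem~\ref{thm:lower}}

\paragraph{The target.} Put $k=\lceil\omega/4\rceil$, $m=\lfloor d/(2k)\rfloor$ and $n=d-mk-1$. Then $d/4\le mk\le d/2$ and $n\ge d/3$. The domain, metric and target are products of the following factors.
\begin{itemize}[itemsep=2pt]
\item There is one \emph{slow coordinate} $x_0\in\R$, with metric $1$ and potential $\mu x_0^2/2$.
\item There are $m$ \emph{paraboloids} $\{(s,z)\in\R\times\R^{k-1}:q:=s-\|z\|_2^2/2\ge0\}$. Each has metric $\nabla^2(-\log q)$ and potential $s-\mu\log q$.
\item There are $n$ \emph{rough coordinates} $x_i\in\R$, as in \citet{Chewi21} and \citet{WSC22}. Each has metric $1$ and potential $\frac12w_i^2-\frac12\eta^2\cos(w_i/\eta)$, where $w_i=\sqrt{\lambda/2}\,x_i$ and $\eta^2=(\log d)/\sqrt d$.
\end{itemize}
On the first two kinds of factor, the Hessian of the potential is $\mu$ times the metric. On the third, it lies in $[\lambda/4,3\lambda/4]$. Thus $\mu\G\preceq\nabla^2f\preceq\lambda\G$.

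The barrier $-\log q$ is self-concordant \citep{NN94}. Orthonormal coordinates for a displacement $v=(v_s,v_z)$ are $a=\D q[v]/q$ and $\mathbf e=v_z/\sqrt q$. In these coordinates, the derivative of the metric and the new value $q'$ of $q$ are
\[
\D\G[v]=-\begin{pmatrix}2a&\mathbf e^\top\\ \mathbf e&a\I\end{pmatrix},\qquad\frac{q'}q=1+a-\frac{|\mathbf e|^2}2.
\]
The squared Frobenius norm of this matrix is at most $(k+3)(a^2+|\mathbf e|^2)$, and $k+3\le4\omega$. So the product metric, which is a Hessian, has Frobenius parameter $\omega$.

\paragraph{Small steps.} Let $\varphi=\sqrt\mu\,x_0$, which is standard Gaussian under $\Pi$. Start from $\Pi$ conditioned on $\{\varphi\ge1\}$, whose density relative to $\Pi$ is at most $7$. Suppose that the chain is within $1/4$ of $\Pi$ after $j$ iterations, so that $j\ge1$. Then the stationary chain $(X_i)$ satisfies
\begin{equation}\label{eq:cross}
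\mathbb P\big(\varphi(X_0)\ge1,\ \varphi(X_j)\le0\big)\ge1/28.
\end{equation}
By reversibility, the spectral theorem and the inequality $1-z^j\le j(1-z)$ on $[-1,1]$,
\[
\tfrac1{28}\le\E(\varphi(X_j)-\varphi(X_0))^2\le j\,\E(\varphi(X_1)-\varphi(X_0))^2\le j(2h\mu+h^2\mu^2).
\]
Together with $j\ge1$, this gives $j\gtrsim1/(h\mu)$. The claim for \MAPLA{} follows when
\[
h\le h_1:=\frac{4\log^2d}{\omega d+\lambda\sqrt d}.
\]

\paragraph{Large steps.} Let $h>h_1$, let $J(x,y)=\pi(x)P_h(x,y)$, and let $\mathrm{acc}=\int_{\Omega\times\Omega}\min\{J,J^*\}$ be the stationary acceptance probability. By \eqref{eq:cross}, $j\cdot\mathrm{acc}\ge1/28$. Since $(\omega d+\lambda\sqrt d)/\mu\le2d^{11}$, it suffices to show that $\mathrm{acc}\lesssim e^{-c\log^2d}$. The integrand $\min\{J,J^*\}$ is symmetric, so every measurable $V:\Omega\to\R$ satisfies
\begin{equation}\label{eq:statistic}
\mathrm{acc}\le2\,\mathbb P_J\big(y\in\Omega,\ V(y)\ge V(x)\big).
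\end{equation}
We choose a statistic $V$ that the proposal almost always decreases.

\emph{Case $\omega d\ge\lambda\sqrt d$.} Take $V=\sum_{i\le m}\log q_i$. Under $\Pi$, the $q_i$ are independent $\mathrm{Gamma}(\mu+1)$ variables. In the $i$th paraboloid the proposed displacement is
\[
a_i=-h(q_i-\mu)+\sqrt{2h}\,\gamma_i,\qquad\mathbf e_i=-h\sqrt{q_i}\,z_i+\sqrt{2h}\,\gamma_i',
\]
with independent standard Gaussians $\gamma_i\in\R$ and $\gamma_i'\in\R^{k-1}$. For $y\in\Omega$, concavity of the logarithm gives
\[
V(y)-V(x)\le-h\Big[\sum_i(q_i-\mu)+\sum_i\frac{|\mathbf e_i|^2}{2h}\Big]+\sqrt{2h}\sum_i\gamma_i.
\]
A $\mathrm{Gamma}(\vartheta)$ variable is below $\vartheta-t$ with probability at most $e^{-t^2/(2\vartheta)}$. So the first sum is at least $m-mk/4$, except with probability $e^{-mk^2/(32(\mu+1))}$. This is at most $e^{-c\sqrt d}$, since $mk^2\ge\omega d/16$ and $\mu\le\omega\sqrt d$. Given $x$, the second sum is a noncentral $\chi^2$ variable with $m(k-1)$ degrees of freedom, which stochastically dominates the central one. It is therefore at least $m(k-1)-mk/4$, except with probability $e^{-cd}$.

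Outside these two events, the bracket is at least $mk/2$. Finally, $\sqrt{2h}\sum_i\gamma_i\ge hmk/2$ has probability at most $e^{-hmk^2/16}\le e^{-c\log^2d}$. By \eqref{eq:statistic}, $\mathrm{acc}\lesssim e^{-c\log^2d}$.

\emph{Case $\omega d<\lambda\sqrt d$.} Take $V=\sum_{i\le n}\cos(w_i/\eta)$. For a standard Gaussian $\gamma$, we have $\E\cos(\gamma/\eta)=e^{-1/(2\eta^2)}$ and $\E\cos^2(\gamma/\eta)=(1+e^{-2/\eta^2})/2$. Expanding the density of $w_i$ gives
\[
\E_\Pi\cos(w_i/\eta)=\eta^2/4+O(\eta^4)\ge\eta^2/8.
\]
Given $x$, the proposed value $w_i'$ is Gaussian with variance $h\lambda\ge2\eta^2\log d$. Hence $|\E\cos(w_i'/\eta)|\le e^{-h\lambda/(2\eta^2)}\le1/d$. So $V(y)-V(x)$ is a sum of $n$ independent variables in $[-2,2]$, each with mean at most $-\eta^2/16$. Hoeffding's inequality and \eqref{eq:statistic} give $\mathrm{acc}\le2e^{-cn\eta^4}\lesssim e^{-c\log^2d}$.

\paragraph{\Dikin{}.} The bounds $j\gtrsim1/(h\mu)$, $j\cdot\mathrm{acc}\ge1/28$ and \eqref{eq:statistic} hold for this chain too. It remains to treat $h\ge(\log^2d)/(\lambda d)$. Take $V=-\|w\|_2^2$. The proposal is $w'=w+\sqrt{h\lambda}\,\gamma$, so
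\[
V(y)-V(x)=-h\lambda\|\gamma\|_2^2-2\sqrt{h\lambda}\,\ip w\gamma.
\]
The density of $w$ is at most $e^{n\eta^2}$ times the standard Gaussian density. Hence $\|w\|_2^2\le2n$ and $\|\gamma\|_2^2\ge n/2$, except with probability $2e^{-cn}$. Given such a $w$, the event $\ip w\gamma\le-n\sqrt{h\lambda}/4$ has probability at most $e^{-h\lambda n/64}$. Again $\mathrm{acc}\lesssim e^{-c\log^2d}$, which suffices since $\lambda d/\mu\le d^{11}$.\qed

\section{Conclusion}\label{sec:conclusion}

From a warm start, two quantities limit the step size of \MAPLA{}: the variation of the metric, which contributes $\omega d$, and the curvature of the potential, which contributes $\lambda\sqrt d$. Each is a real obstruction, and no bound on the gradient is needed. When the curvature dominates, the natural-gradient drift saves a factor $\sqrt d$ over \Dikin{} in the worst case.

Some questions remain. We do not know whether the rate $d+\lambda\sqrt d$ holds for every self-concordant$_{++}$ metric that is not a Hessian. Our lower bound concerns this algorithm with a prescribed metric, and does not address the symmetry parameter $\nu$. Finally, the paraboloid example exploits the absence of the term $\nabla\cdot\G^{-1}$ from the drift. It would be interesting to know how far the term $\omega d$ falls when this correction is restored, as in the proposal of \citet{GC11}.

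\appendix
\section{Addendum}\label{sec:addendum}

\subsection{Facts about self-concordant metrics}\label{app:local}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
(1) Self-concordance gives $(1-r)^2\I\preceq\G_y\preceq(1-r)^{-2}\I$ for $r<1$ \citep[Lem.~1.1]{LLV20}. For $r\le1/2$, passing from coordinates normalised at $y$ to coordinates normalised at $x$ therefore costs at most a factor $2$ in each argument of a multilinear form. Applied to $\D\G(y)$, this shows that the family $(\D\G(y)[e_i])_i$ is tame and that $\|\D\G(y)[v]\|_\F\lesssim\sqrt\omega\,|v|$. Applied to $\nabla^2f(y)$, it gives $\|\nabla^2f(y)\|_\op\le4\lambda$. The remaining bounds follow by integrating along the segment $[x,y]$.

(2) We have $\partial_iA(x)=-G_i$, so $\ip{\nabla\cdot A(x)}v=-\sum_i\ip{e_i}{G_iv}\le\sqrt d\cdot2\sqrt\omega\,|v|$.

(3) Inside the compact ellipsoid $\{z:|z-x|\le1/2\}\subset\Omega$, the $\G$-length of a path is within a factor $2$ of its Euclidean length. This gives both bounds on $d_\G$. In particular, every $d_\G$-Cauchy sequence eventually stays in one such ellipsoid. So $(\Omega,d_\G)$ is a complete, locally compact length space, and its closed balls are compact by the Hopf--Rinow theorem.
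\end{proof}

\subsection{Examples of the Frobenius parameter}\label{app:examples}

\begin{proof}[Proof of Proposition~\ref{prop:examples}]
For (1), use $\|\cdot\|_\F\le\sqrt d\,\|\cdot\|_\op$ and $|G_iv|\le2|v|$. For (2), the tensor $\D\G$ of a Hessian metric is fully symmetric, so the two left sides in Definition~\ref{def:omega} coincide. For (3), the tensor $\D\G$ is unchanged, while enlarging the metric increases the local norm of a vector and decreases the normalised operator and Frobenius norms of a bilinear form.

For (4) we use the calculus of Lewis weights from \citet{LS19}; related verifications appear in \citet{KV24} and \citet{CK26}. Let $a_i=a_i(x)$ be the nonzero outward normal of the $i$th constraint divided by its slack, and let $B$ be the matrix with rows $a_i$. Put $q=2+\log(2m)$. The $\ell_q$-Lewis weights $w=w(x)$ are the unique positive vector that equals the vector of leverage scores of $\diag(w)^{1/2-1/q}B$. They are smooth in $x$ and sum to $d$. Define
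\[
\G_1=\sum_iw_ia_ia_i^\top,\qquad\G=\G_{\mathrm{Lewis}}=\Lambda\G_1,\qquad\Lambda=4(q+2)^2.
\]

Let $\G_2=\sum_iw_i^{1-2/q}a_ia_i^\top$, so that $\ip{a_i}{\G_2^{-1}a_i}=w_i^{2/q}\le1$. The $i$th term of $\G_2$ is $\preceq w_i\G_2$, so the terms with $w_i\le1/(2m)$ sum to at most $\G_2/2$. The other terms sum to at most $(2m)^{2/q}\G_1\preceq e^2\G_1$. Hence $\G_2\preceq16\G_1$, and in coordinates normalised at $x$,
\begin{equation}\label{eq:rows}
|a_i|^2\le16/\Lambda=4/(q+2)^2\le1.
\end{equation}
Thus the open unit ellipsoid at $x$ lies in $\Omega$. If $x\pm v\in\K$, then $|\ip{a_i}v|\le1$ for all $i$, and so $|v|^2\le\Lambda d$. This proves the symmetry claim.

Let $\mathsf P$ be the orthogonal projection onto the range of $\diag(w)^{1/2-1/q}B$. Differentiating the equation that defines $w$ gives
\[
\D w[v]=\big(\diag(w)-\mathsf P\circ\mathsf P\big)\big((1-2/q)\diag(w)^{-1}\D w[v]+2Bv\big),
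\]
where $\circ$ is the entrywise product. Since $0\preceq\diag(w)-\mathsf P\circ\mathsf P\preceq\diag(w)$, it follows that $\|\diag(w)^{-1/2}\D w[v]\|_2\le q\ip v{\G_1v}^{1/2}$. Define
\[
\bar B=\diag(\Lambda w)^{1/2}B,\qquad(\mathsf Lv)_i=\sqrt{\Lambda/w_i}\,\big(\D w_i[v]+2w_i\ip{a_i}v\big).
\]
In coordinates normalised at $x$, we then have $\bar B^\top\bar B=\I$, $\|\mathsf L\|_\op\le q+2$ and $\D\G[v]=\bar B^\top\diag(\mathsf Lv)B$. By \eqref{eq:rows},
\begin{align*}
\|\D\G[v]\|_\F^2&\le\sum_i(\mathsf Lv)_i^2|a_i|^2\le4|v|^2,\\
\sum_j|G_jv|^2&=\|\bar B^\top\diag(Bv)\mathsf L\|_\F^2\le(q+2)^2\sum_i\Lambda w_i|a_i|^2\ip{a_i}v^2\le4|v|^2.
\end{align*}
So $\G$ is self-concordant with Frobenius parameter $1$.
\end{proof}

\end{document}
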